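# Misassignment under capacity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what share of the population an estimated treatment rule assigns differently from the oracle when treatments are subject to capacity constraints. We allow finitely many treatments, linear utilities and any bounded covariate distribution, and impose no margin condition. We find the limit of $\sqrt n$ times the prior average of this share for the plug-in rule, and show that no rule does better. The limit is finite for almost every capacity. However, there is a continuous covariate distribution for which, at every rational capacity, every rule has an average share of at least $n^{-1/2}\exp(c\sqrt{\log n})$. This cannot happen without capacity constraints. Finally, we relate the worst-case rate to the halving lines problem in discrete geometry.

## 1. Introduction

A planner who distributes a fixed stock of vouchers using estimated treatment effects will give some of them to the wrong people. The literature usually measures these mistakes by the welfare they cost. Their number also matters, for instance when awards can be appealed or must be revised as evidence accumulates. Small welfare regret does not make this number small, because many individuals may be nearly tied at the cutoff.

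Sunada and Izumi (2025) formulate the planner's problem as optimal transport between the covariate distribution $F$ and a capacity vector $p$. They study average welfare regret among rules that select an optimal coupling with probability tending to one. With continuous covariates, the optimal coupling typically moves with the parameter, and exact recovery cannot be expected. How many people, then, must a rule misassign?

Without capacity constraints, the prior average of the misassigned share is $O(n^{-1/2})$ for every $F$. The reason is that an individual's best treatment changes only a few times as the parameter moves along a line. Under capacity constraints this argument fails. The cutoff depends on everyone else, and one individual may cross it many times.

We give three answers. First, $\sqrt n$ times the average misassignment of the plug-in rule converges to a constant $\Lambda(F,p)\in[0,\infty]$, a weighted total variation of the oracle assignment in the parameter. No rule achieves a smaller limit. Second, for every $F$ and any finite number of treatments, $\Lambda(F,p)$ is finite for almost every $p$. Third, "almost every" cannot be replaced by "every." For one distribution $F$ with a density, no rule attains the root-$n$ rate at any rational capacity.

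This failure does not show up in welfare regret or in the Wasserstein distance between couplings. Their averages are $O(n^{-1})$ and $O(n^{-1/2})$ uniformly over $F$ and $p$.

### 1.1. Related literature

Average optimality under welfare loss is studied by Hirano and Porter (2009), Christensen et al. (2023) and, with capacity constraints, Sunada and Izumi (2025). Bhattacharya and Dupas (2012) and Feng et al. (2024) analyze constrained plug-in rules under regularity conditions near the cutoff. Such conditions are related to the margin condition in classification (Audibert and Tsybakov, 2007), which converts estimation error into misclassification. We do not restrict the mass near the cutoff. Our constant extends boundary-integral formulas for the Bayes risk of tests (Johnson and Truax, 1974) to a setting where the boundaries need not be smooth or have finite area.

In optimal transport, Bansil and Kitagawa (2022) bound the change in the assignment regions when capacities are perturbed. Dong et al. (2026) study the instability of admissions under changes in the applicant pool. We perturb the utility and hold both marginals fixed. Feng et al. (2026) reduce an integral over constraint levels to an assignment problem with finitely many individuals. Our averaging over capacities is similar in spirit but concerns a different quantity.

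The link between parametric selection and halving lines is well known in discrete geometry (Eppstein, 1998). Our lower bound uses Nivasch's (2008) simplification of a construction of Tóth (2001), with scales controlled as in Kovács and Tóth (2020). One of our upper bounds uses the estimates of Dey (1998) and Andrzejak et al. (1998). We claim no new bound on halving lines.

### 1.2. Structure of the paper

Section 2 describes the model. Section 3 gives the optimal constant and its finiteness for almost every capacity. Section 4 treats the remaining capacities, and Section 5 concludes. The proofs are in the appendices.

### 1.3. Notation

We write $|\cdot|$ for the Euclidean norm, $\mathbf e_i$ for the coordinate vectors, and $\phi,\Phi$ for the standard normal density and distribution function. For a function $f$ of locally bounded variation, $Df=\zeta_f|Df|$ is its distributional gradient, where $|\zeta_f|=1$. Positive constants $c,C$ may change between lines. They may depend on the dimensions, the experiment, the prior and the estimator, but not on $F$, $p$ or $n$.

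## 2. Setting

The covariates of the target population have a known distribution $F$ on the closed unit ball $\mathcal X\subset\mathbb R^d$. The treatments are $\mathcal T=\{0,\dots,J-1\}$, with $J\ge2$.

### 2.1. The planner's preferences

The utility of giving treatment $t$ to an individual with covariates $x$ is
$$w(\theta,x,t)=x^\top\beta_t,\qquad \beta_0=0. \tag{2.1}$$
The parameter $\theta\in\mathbb R^k$ consists of $\beta_1,\dots,\beta_{J-1}$ and any nuisance parameters. One may add a function of $(\theta,x)$ and a function of $(\theta,t)$ to (2.1). Under capacity constraints, neither affects the comparison between assignments.

**Example 2.1.** In the Tobit design of Sunada and Izumi (2025), $J=2$ and the utility is $G(x^\top\beta+\alpha t)$. Here $G=\lambda G_0+(1-\lambda)\max\{G_0-\varepsilon,0\}$, and $G_0$ is the censored normal mean. If $\lambda>0$, then $G$ is strictly convex. For $\alpha>0$, the welfare contrast is therefore strictly increasing in $x^\top\beta$. On this region the optimal assignments are those of (2.1) with $\beta_1=\beta$, despite the kink in $G$. ∎

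### 2.2. The planner's problem as optimal transport

A capacity is a vector $p=(p_t)_{t\in\mathcal T}$ in the open probability simplex $\mathcal P$. When $J=2$, we identify it with the treated share. Let $\mathcal M$ be the set of couplings of $F$ and $p$, and put
$$W(\theta,\mu)=\int w(\theta,x,t)\,d\mu,\qquad W^*(\theta)=\max_{\mu\in\mathcal M}W(\theta,\mu).$$
Let $A(\theta)$ be the set of maximizers.

**Proposition 2.2.** *For every $F$ and $p$, the set $A(\theta)$ is a singleton for Lebesgue almost every $\theta$.*

*Proof.* See Appendix A. □

We fix a Borel selection $\mu_\theta\in A(\theta)$ and call it the oracle. The smallest share of the population that must be reassigned to turn $\mu$ into $\nu$ is
$$d_{TV}(\mu,\nu)=\frac12\sum_t\int|\mu(t|x)-\nu(t|x)|\,dF(x).$$
We also use the Wasserstein distance $d_W$ of order 1 for the metric $|x-x'|+\mathbf 1\{t\ne t'\}$.

### 2.3. The data generating process

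The planner observes an i.i.d. sample $Z^n\sim P_\theta^n$ from a training population, where $\theta$ lies in an open set $\Theta\subset\mathbb R^k$. This experiment stays fixed when we vary $F$ and $p$.

**Assumption 2.1.** The model is differentiable in quadratic mean at every $\theta\in\Theta$. Its Fisher information $I_\theta$ is continuous and nonsingular.

## 3. Optimal decisions

### 3.1. Decision theoretic framework and rules

A rule is a measurable map $\mu_n$ from the data to $\mathcal M$. Given a prior density $\pi$, its *average misassignment* is
$$M_n(\mu_n)=\int\mathbb E_\theta\big[d_{TV}(\mu_n(Z^n),\mu_\theta)\big]\,\pi(\theta)\,d\theta .$$
Let $M_n^*$ be the infimum over all rules. The plug-in rule is any measurable selection $\mu_n^P\in A(\hat\theta_n)$, with ties broken arbitrarily. We write $M_n^P=M_n(\mu_n^P)$.

**Assumption 3.1.** The density $\pi$ is Lipschitz on $\mathbb R^k$ and has compact support $S\subset\Theta$.

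**Assumption 3.2.** (i) $\sup_n\sup_{\theta\in S}\mathbb E_\theta|\sqrt n(\hat\theta_n-\theta)|^3<\infty$. (ii) If $\theta_n\to\theta$ in $S$, then $\sqrt n(\hat\theta_n-\theta_n)\rightsquigarrow N(0,I_\theta^{-1})$ under $P^n_{\theta_n}$.

Condition (ii) is a uniform version of best regularity and is used only in Theorem 3.3. Since $W$ is linear in $\theta$, a Bayesian rule for welfare is the plug-in rule at a posterior mean. It is covered whenever that estimator satisfies Assumption 3.2.

We first record that the two criteria appearing in Sunada and Izumi (2025) always converge at parametric rates.

**Proposition 3.1.** *Under Assumptions 3.1 and 3.2 (i), for all $F$, $p$ and $n$,*
$$\int\mathbb E_\theta\big[W^*(\theta)-W(\theta,\mu_n^P)\big]\pi\,d\theta\le\frac Cn,\qquad \int\mathbb E_\theta\big[d_W(\mu_n^P,\mu_\theta)\big]\pi\,d\theta\le\frac C{\sqrt n}.$$

*Proof.* See Appendix A. □

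Both criteria discount an exchange of treatments between similar individuals. Misassignment counts it in full.

**Remark 3.2.** Without capacity constraints, the plug-in rule can misassign $x\neq0$ only if $\theta$ is within $|\hat\theta_n-\theta|$ of one of the hyperplanes $x^\top(\beta_t-\beta_{t'})=0$. The $\delta$-neighborhood of these hyperplanes has prior mass at most $C\delta$. By (A.3) below, average misassignment is then at most $C/\sqrt n$ for every $F$.

### 3.2. An optimality result for the plug-in rule

Let $U=\{\pi>0\}$. For a function $f$ of locally bounded variation on $U$, define
$$\mathcal V(f)=\int_U\pi(\theta)\big(\zeta_f^\top I_\theta^{-1}\zeta_f\big)^{1/2}\,d|Df|(\theta),$$
and set $\mathcal V(f)=\infty$ for other $f$. Write $f_{x,t}(\theta)=\mu_\theta(t|x)$ and
$$\Lambda(F,p)=\phi(0)\sum_t\int\mathcal V(f_{x,t})\,dF(x).$$
When the oracle does not randomize, $\mathcal V(f_{x,t})$ is a weighted perimeter of the set of parameters at which $x$ receives $t$.

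**Theorem 3.3.** *Under Assumptions 2.1, 3.1 and 3.2, for every $F$ and $p$,*
$$\lim_{n\to\infty}\sqrt n\,M_n^P=\lim_{n\to\infty}\sqrt n\,M_n^*=\Lambda(F,p)\in[0,\infty].$$

*Proof.* See Appendix B. □

Thus the root-$n$ rate is attainable exactly when $\Lambda(F,p)<\infty$. In that case the plug-in rule has the best possible constant, although it is designed to maximize welfare. The next result shows that this case is typical.

**Theorem 3.4.** *Under Assumptions 2.1 and 3.1, for every $F$,*
$$\int_{\mathcal P}\Lambda(F,p)\,dp\le C.$$
*In particular, $\Lambda(F,p)<\infty$ for Lebesgue almost every capacity $p$.*

*Proof.* See Appendix C. □

**Remark 3.5.** We do not use Assumption 3.6 of Sunada and Izumi (2025), which requires a welfare gap between optimal and suboptimal couplings. Mixing an optimal coupling with a small amount of a suboptimal one shows that this condition holds only when every coupling is optimal.

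## 4. Exceptional capacities

In this section we maintain Assumptions 2.1, 3.1 and 3.2 (i).

### 4.1. Failure of the root-$n$ rate

The null set in Theorem 3.4 can contain every rational capacity.

**Theorem 4.1.** *Let $J=d=2$, and let $E\subset(0,1)$ be countable. There is a distribution $F$ with a Lebesgue density such that, for each $p\in E$ and all sufficiently large $n$,*
$$M_n^*\ge n^{-1/2}\exp\Big(\tfrac1{13}\sqrt{\log n}\Big).$$

*Proof.* See Appendix D. □

The distribution depends on neither $n$ nor $p\in E$, and the bound applies to all rules. By Remark 3.2, the slower rate is caused by the capacity constraint.

### 4.2. The worst case and halving lines

For even $N$, consider $N$ affine functions of a real variable in general position. Let $H(N)$ be the largest possible number of times that the set of the $N/2$ highest functions changes. By duality, $H(N)$ is the maximal number of halving lines of $N$ points in the plane.

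Erdős et al. (1973) conjectured that $H(N)=N^{1+o(1)}$. Tóth (2001) proved $H(N)\ge Ne^{c\sqrt{\log N}}$ for large $N$, and Dey (1998) proved $H(N)=O(N^{4/3})$. A preprint of OpenAI (2026) lowers the exponent $4/3$ by an unspecified amount.

**Theorem 4.2.** *For all $F$, $p$ and $n$: (i) $M_n^P\le Cn^{-1/(2J)}$; (ii) if $J=2$, then*
$$M_n^P\le Cn^{-1/2}\min\{n^{1/8},\,H(2n)/n\}.$$

*Proof.* See Appendix E. □

There is a converse if the parameter may enter through a monotone link. Let $k=1$ and $J=d=2$, and replace (2.1) by
$$w(\theta,x,t)=t\,\big(x_1+b(\theta)x_2\big),\qquad b\in C^\infty(\mathbb R),\quad b'>0. \tag{4.1}$$
Each individual's contrast changes sign at most once, so the unconstrained rate is still $n^{-1/2}$, uniformly in $b$ and $F$. Let $\overline M_n^{\,*}$ and $\overline M_n^{\,P}$ be the suprema of $M_n^*$ and $M_n^P$ over $(b,F,p)$.

**Theorem 4.3.** *In model (4.1), with $N_n=2\lfloor n^{1/4}\rfloor$ and $n$ sufficiently large,*
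$$c\,\frac{H(N_n)}{N_n}\le\sqrt n\,\overline M_n^{\,*}\le\sqrt n\,\overline M_n^{\,P}\le C\min\Big\{n^{1/8},\frac{H(2n)}n\Big\}.$$
*Hence $\overline M_n^{\,*}=n^{-1/2+o(1)}$ if and only if $H(N)=N^{1+o(1)}$.*

*Proof.* See Appendix E. □

## 5. Conclusion

Under capacity constraints, misassignment is governed by the total variation of the oracle assignment. For almost every capacity, this variation is finite and the plug-in rule is optimal at the root-$n$ rate, including the constant. At the other capacities no rule attains that rate.

We have bounded the worst-case exponent but have not determined it. Our results also leave open continuous treatments, and utilities whose optimal assignments do not reduce to those of a linear model.

## Appendix A. Proofs of Propositions 2.2 and 3.1

### A.1. Preliminaries

An *exchange* is a cyclically indexed list $e=((x_1,t_1),\dots,(x_r,t_r))$ with $2\le r\le J$, distinct $t_j$, and $x_j\ne x_{j+1}$. It moves $x_j$ from treatment $t_j$ to $t_{j+1}$. Put $e^-=\sum_j\delta_{(x_j,t_j)}$ and $e^+=\sum_j\delta_{(x_j,t_{j+1})}$. Its welfare gain is
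$$\sum_j(x_j-x_{j+1})^\top\beta_{t_{j+1}}=:\gamma(e)^\top\theta .$$
The differences $x_j-x_{j+1}$ sum to zero, and all but at most one are blocks of $\gamma$. Hence
$$\gamma\ne0,\qquad\sum_j|x_j-x_{j+1}|\le2\sqrt J\,|\gamma|. \tag{A.1}$$
A measure $\Gamma$ on exchanges can be *carried out* on $\nu\in\mathcal M$ if $\int e^-d\Gamma\le\nu$. The result $\nu+\int(e^+-e^-)d\Gamma$ lies in $\mathcal M$, and welfare changes by $\int\gamma^\top\theta\,d\Gamma$.

The first lemma is a version of the usual cycle decomposition of flows.

**Lemma A.1.** *For $\mu,\mu'\in\mathcal M$, there is a measure $\Gamma$ on exchanges with $\int e^-d\Gamma=(\mu-\mu')_+$ and $\int e^+d\Gamma=(\mu'-\mu)_+$. It is a sum of at most $J^2$ pieces. Each piece has a fixed cycle $(t_1,\dots,t_r)$ and a mass $\kappa\le1$, and is dominated by $\kappa^{1-r}F^{\otimes r}$ as a measure in $(x_1,\dots,x_r)$.*

*Proof.* Let $a_t^-(x)=(\mu(t|x)-\mu'(t|x))_+$ and $a_t^+(x)=(\mu'(t|x)-\mu(t|x))_+$. With $0/0=0$, set
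$$g_{tt'}=\frac{a_t^-a_{t'}^+}{\sum_sa_s^-}\le1,\qquad m_{tt'}=\int g_{tt'}\,dF.$$
Then $\sum_{t'}g_{tt'}=a_t^-$, $\sum_tg_{tt'}=a_{t'}^+$ and $g_{tt}=0$. Since the capacities agree, $(m_{tt'})$ is a circulation on $\mathcal T$. It is therefore a sum of at most $J^2$ flows around simple cycles.

To a cycle with flow $\kappa$, attach $\kappa$ times the product over $j$ of the probability measures $g_{t_jt_{j+1}}dF/m_{t_jt_{j+1}}$. The sum of these pieces has the required marginals. The domination follows from $m_{t_jt_{j+1}}\ge\kappa$. Finally, $x_j\ne x_{j+1}$ almost surely, because $a^+_{t_{j+1}}(x_j)>0$ and $a^-_{t_{j+1}}(x_{j+1})>0$. □

The next lemma controls all optimal couplings in a ball by those at $2k$ fixed points. It is what allows arbitrary estimators and tie-breaking. For $\delta>0$, let $V_\delta=\{\pm2\sqrt k\,\delta\,\mathbf e_i:i\le k\}$ and
$$O_\delta(\theta)=J\sum_{v\in V_\delta}d_{TV}(\mu_\theta,\mu_{\theta+v}),\qquad D_\delta(\theta)=\sum_{v\in V_\delta}\big[W^*(\theta+v)-W^*(\theta)\big].$$

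**Lemma A.2.** *Let $|\theta'-\theta|\le\delta$ and $\mu'\in A(\theta')$. Then:*

*(i) $d_{TV}(\mu_\theta,\mu')\le O_\delta(\theta)$.*

*(ii) $W^*(\theta)-W(\theta,\mu')\le D_\delta(\theta)$ and $d_W(\mu_\theta,\mu')\le2\sqrt J\,D_\delta(\theta)/\delta$.*

*(iii) $d_{TV}(\mu_\theta,\mu')^J\le J^{3J}\sum F^{\otimes r}\{\gamma\ne0,\ |\gamma^\top\theta|\le\delta|\gamma|\}$, where the sum is over all cycles $(t_1,\dots,t_r)$.*

*Proof.* Take $\Gamma$ from Lemma A.1 for $(\mu_\theta,\mu')$. Any part of $\Gamma$ can be carried out on $\mu_\theta$ or undone on $\mu'$. Optimality gives $\gamma^\top\theta\le0\le\gamma^\top\theta'$, and therefore
$$-\delta|\gamma|\le\gamma^\top\theta\le0\qquad\Gamma\text{-a.e.} \tag{A.2}$$
Some coordinate of $\gamma$ has absolute value at least $|\gamma|/\sqrt k$. So the sets $E_v=\{\gamma^\top v\ge2\delta|\gamma|\}$, $v\in V_\delta$, cover all exchanges. Almost everywhere on $E_v$, we have $\gamma^\top(\theta+v)\ge\delta|\gamma|>0$.

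(i) Fix $v$, and let $\varrho\in[0,1]$ be the density of $\mu_\theta\wedge\mu_{\theta+v}$ with respect to $\mu_\theta$. Define $d\Gamma'=\mathbf 1_{E_v}\min_j\varrho(x_j,t_j)\,d\Gamma$. Then $\int e^-d\Gamma'\le\varrho\mu_\theta\le\mu_{\theta+v}$, so $\Gamma'$ can be carried out on $\mu_{\theta+v}$. Unless $\Gamma'=0$, this strictly raises welfare at $\theta+v$, which is impossible. Thus $\min_j\varrho(x_j,t_j)=0$ almost everywhere on $E_v$, and
$$\Gamma(E_v)\le\int\sum_j\big(1-\varrho(x_j,t_j)\big)d\Gamma\le\int(1-\varrho)\,d\mu_\theta=d_{TV}(\mu_\theta,\mu_{\theta+v}).$$
Since $d_{TV}(\mu_\theta,\mu')=\int r\,d\Gamma\le J\sum_v\Gamma(E_v)$, the claim follows.

(ii) Carrying out $\Gamma|_{E_v}$ on $\mu_\theta$ gives
$$\delta\int_{E_v}|\gamma|\,d\Gamma\le W^*(\theta+v)-W(\theta+v,\mu_\theta).$$
Sum over $v$. Since $W$ is linear in $\theta$ and the vectors $v$ sum to zero, we obtain $\delta\int|\gamma|d\Gamma\le D_\delta(\theta)$. The regret equals $-\int\gamma^\top\theta\,d\Gamma$, so (A.2) gives the first bound. For the second, transport $(x_{j+1},t_{j+1})$ to $(x_j,t_{j+1})$ within each exchange and use (A.1).

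(iii) Some piece of $\Gamma$ has mass $\kappa\ge d_{TV}(\mu_\theta,\mu')/J^3$. By (A.2), it is concentrated on the set in the statement. By domination, that set has $F^{\otimes r}$-measure at least $\kappa^r\ge\kappa^J$. □

We pass from balls to estimators as follows. Suppose a nonnegative loss satisfies $\mathcal L(\theta,\mu')\le g_\delta(\theta)$ whenever $\mu'\in A(\theta')$ and $|\theta'-\theta|\le\delta$. Put $\delta_l=2^l/\sqrt n$. Assumption 3.2 (i) and Markov's inequality give, for $\theta\in S$,
$$\mathbb E_\theta\,\mathcal L(\theta,\mu_n^P)\le C\sum_{l\ge0}8^{-l}g_{\delta_l}(\theta). \tag{A.3}$$
The contribution of the event $|\hat\theta_n-\theta|>\delta_{l_0}$ is bounded by the terms with $l>l_0$.

### A.2. Proofs

The function $W^*$ is convex and 1-Lipschitz, so it is differentiable almost everywhere. At a point of differentiability, $D_\delta(\theta)=o(\delta)$. Lemma A.2 (ii) with $\theta'=\theta$ then gives $A(\theta)=\{\mu_\theta\}$. This proves Proposition 2.2.

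A convex 1-Lipschitz function $g$ on $\mathbb R$ satisfies
$$\int[g(s+h)+g(s-h)-2g(s)]\,ds=h^2[g'(\infty)-g'(-\infty)]\le2h^2.$$
Hence $\int_SD_\delta\,d\theta\le C\delta^2$. Lemma A.2 (ii) and (A.3) now prove Proposition 3.1. □

The optimal couplings form a closed correspondence in $(\theta,p)$. We may thus take $\mu_\theta(t|x)$ jointly Borel in $(\theta,p,x)$. Continuity of translations in $L^1$ and dominated convergence give, for every compact $\mathcal K$,
$$\int_{\mathcal K}d_{TV}(\mu_\theta,\mu_{\theta+v})\,d\theta\to0\qquad\text{as }v\to0. \tag{A.4}$$

## Appendix B. Proof of Theorem 3.3

### B.1. The lower bound

By Assumption 2.1, $\theta\mapsto P_\theta$ is locally Lipschitz in Hellinger distance. Fix a compact $\mathcal K\subset\Theta$ and $R>0$. For large $n$, the overlap $\int dP_\theta^n\wedge dP_{\theta'}^n$ is then bounded below, uniformly over $\theta\in\mathcal K$ and $|\theta'-\theta|\le R/\sqrt n$. The triangle inequality gives Le Cam's two-point bound: for every rule,
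$$\mathbb E_\theta\,d_{TV}(\mu_n,\mu_\theta)+\mathbb E_{\theta'}\,d_{TV}(\mu_n,\mu_{\theta'})\ge c_{\mathcal K,R}\,d_{TV}(\mu_\theta,\mu_{\theta'}). \tag{B.1}$$
The same bound holds for estimating a real function of $\theta$ under absolute loss.

**Lemma B.1.** *For any measurable $f:U\to[0,1]$ and any $[0,1]$-valued statistics $f_n$,*
$$\liminf_n\sqrt n\int\mathbb E_\theta|f_n-f(\theta)|\,\pi\,d\theta\ge2\phi(0)\,\mathcal V(f).$$

*Proof.* By duality, $\mathcal V(f)$ is the supremum of $\int f\operatorname{div}\xi\,d\theta$ over $\xi\in C_c^1(U;\mathbb R^k)$ with $\xi^\top I_\theta\xi\le\pi^2$. Hence $\mathcal V(f)\le\int_0^1\mathcal V(\mathbf 1\{f>u\})du$. Also,
$$|f_n-f|=\int_0^1|\mathbf 1\{f_n>u\}-\mathbf 1\{f>u\}|\,du.$$
By Fatou's lemma, we may assume that $f$ and $f_n$ take values in $\{0,1\}$. We may also assume that the limit inferior is finite.

For open $O\Subset U$, the two-point bound shows that $\sqrt n\int_O|f(\theta+\mathbf e_i/\sqrt n)-f(\theta)|d\theta$ is bounded along a subsequence, for each $i$. So $f$ has locally bounded variation.

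Fix such an $O$ and a unit vector $\xi$. We use the slicing theorem for functions of bounded variation (Ambrosio et al., 2000, Section 3.11). On almost every line parallel to $\xi$, the function $f$ agrees almost everywhere in $O$ with a function that is locally constant except at finitely many jumps. The measure $|\xi^\top\zeta_f|\,|Df|$ is the integral over these lines of the counting measures of the jumps.

Let $z$ be a jump, and put $\sigma^2=\xi^\top I_z\xi$. For fixed $R$, large $n$ and almost every $h\in(0,R)$, the values of $f$ at $z\pm h\xi/\sqrt n$ differ. The error probabilities at these two parameters sum to at least the overlap of the two laws. By local asymptotic normality, this overlap tends to $2\Phi(-h\sigma)$. Letting $R\to\infty$, the jump contributes at least
$$\pi(z)\int_0^\infty2\Phi(-h\sigma)\,dh=2\phi(0)\pi(z)/\sigma$$
to the limit inferior on its line. Fatou's lemma over the lines gives
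$$\liminf_n\sqrt n\int_O\mathbb E_\theta|f_n-f|\,\pi\,d\theta\ge2\phi(0)\int_O\pi\,\frac{|\xi^\top\zeta_f|}{(\xi^\top I_\theta\xi)^{1/2}}\,d|Df|.$$

Add these inequalities over finitely many disjoint sets $O$, each with its own $\xi$ from a countable dense set of directions. By the regularity of Radon measures, the supremum of the resulting sums is the integral of the pointwise supremum over $\xi$. The supremum of the ratio is $(\zeta_f^\top I_\theta^{-1}\zeta_f)^{1/2}$, which proves the lemma. □

Apply Lemma B.1 to $f_{x,t}$ and $f_n=\mu_n(t|x)$, and use Fatou's lemma in $x$. Since the sequence of rules is arbitrary, $\liminf\sqrt nM_n^*\ge\Lambda(F,p)$.

### B.2. The upper bound

Suppose $\Lambda=\Lambda(F,p)<\infty$. Define a finite measure $\Pi$ on pairs $(\theta,\zeta)$ by
$$\int\psi\,d\Pi=\frac12\sum_t\iint_U\psi(\theta,\zeta_{f_{x,t}}(\theta))\,\pi(\theta)\,d|Df_{x,t}|(\theta)\,dF(x).$$
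Then $\Lambda=2\phi(0)\int(\zeta^\top I_\theta^{-1}\zeta)^{1/2}d\Pi$.

**Lemma B.2.** *For continuous $g:S\to[0,1]$, as $v\to0$,*
$$\int g\pi\,d_{TV}(\mu_\theta,\mu_{\theta+v})\,d\theta\le\int g(\theta)|v^\top\zeta|\,d\Pi+o(|v|).$$

*Proof.* Let $L_\pi$ be the Lipschitz constant of $\pi$. We have $\pi\le(\pi-2L_\pi|v|)_++2L_\pi|v|\mathbf 1_S$. The second term contributes $o(|v|)$ by (A.4).

Put $\psi=g\,(\pi-2L_\pi|v|)_+$. If $\psi(\theta)>0$, the segment from $\theta$ to $\theta+v$ lies in $\{\pi>L_\pi|v|\}\Subset U$. The translation inequality for functions of bounded variation therefore gives
$$\int\psi(\theta)|f(\theta+v)-f(\theta)|\,d\theta\le\int_0^1\!\!\int_U\psi(\theta-sv)\,|v^\top\zeta_f|\,d|Df|(\theta)\,ds.$$
Moreover, $\psi(\theta-sv)\le\pi(\theta)(g(\theta)+o(1))$, uniformly in $\theta$ and $s$. Take $f=f_{x,t}$, sum over $t$ and integrate over $x$. □

Taking $g=1$, and using $O_\delta\le2kJ$ when $\delta$ is not small, we obtain
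$$\int O_\delta\,\pi\,d\theta\le C_1\delta\qquad\text{for all }\delta>0, \tag{B.2}$$
where $C_1$ may depend on $F$ and $p$.

Fix $l_0$ and $\varepsilon>0$. By (A.3) and (B.2), the event $\sqrt n|\hat\theta_n-\theta|>2^{l_0}$ contributes at most $CC_14^{-l_0}$ to $\sqrt nM_n^P$.

Cover the ball of radius $2^{l_0}$ by finitely many disjoint half-open cubes $B$ of diameter $\varepsilon$, with centers $u_B$. Let $q_\theta(B)$ be the $N(0,I_\theta^{-1})$ probability of $B$. By Assumption 3.2 (ii) and compactness,
$$P_\theta^n\big(\sqrt n(\hat\theta_n-\theta)\in B\big)\to q_\theta(B)\quad\text{uniformly on }S.$$
These normal densities have a common integrable envelope, so $\sum_B\sup_{\theta\in S}q_\theta(B)\le C$.

Put $v_B=u_B/\sqrt n$. On the event that $\sqrt n(\hat\theta_n-\theta)\in B$, Lemma A.2 (i) gives
$$d_{TV}(\mu_\theta,\mu_n^P)\le d_{TV}(\mu_\theta,\mu_{\theta+v_B})+O_{\varepsilon/\sqrt n}(\theta+v_B).$$
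For a compact neighborhood $\mathcal K$ of $S$ and large $n$, (B.2) and (A.4) yield
$$\int O_{\varepsilon/\sqrt n}(\theta+v_B)\,\pi\,d\theta\le\frac{C_1\varepsilon}{\sqrt n}+L_\pi|v_B|\int_{\mathcal K}O_{\varepsilon/\sqrt n}\,d\theta=\frac{C_1\varepsilon+o(1)}{\sqrt n}.$$
Applying Lemma B.2 with $g(\theta)=q_\theta(B)$, we conclude that
$$\limsup_n\sqrt nM_n^P\le\int\sum_Bq_\theta(B)|u_B^\top\zeta|\,d\Pi+CC_1(\varepsilon+4^{-l_0}).$$
The integrand is at most $2\phi(0)(\zeta^\top I_\theta^{-1}\zeta)^{1/2}+\varepsilon$. Letting $\varepsilon\downarrow0$ and $l_0\to\infty$ gives $\limsup\sqrt nM_n^P\le\Lambda$. Since $M_n^*\le M_n^P$, the theorem follows. □

## Appendix C. Proof of Theorem 3.4

A *chain* is a sequence $\theta^j=\theta+s_jv$ with $s_0<\dots<s_K$. It is *regular* at $p$ if each $A(\theta^j)$ is a singleton. Its *turnover* is $\sum_{j=1}^Kd_{TV}(\mu_{\theta^{j-1}},\mu_{\theta^j})$. We bound turnover by passing to finite populations and counting exchanges over all capacities at once.

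**Lemma C.1.** *Given $F$ and a chain, there are populations of $L$ individuals, $L=1,2,\dots$, with utilities $a_{it}+sb_{it}$ whose coefficients are algebraically independent over $\mathbb Q(s_0,\dots,s_K)$, such that the following holds. If the chain is regular at $p$, and integer capacities $q^L$ summing to $L$ satisfy $q^L/L\to p$, then its turnover is at most*
$$\liminf_L\frac1L\sum_j\#\{i:\sigma^L_{j-1}(i)\ne\sigma^L_j(i)\},$$
*where $\sigma_j^L$ is the optimal assignment at $s_j$ with capacities $q^L$.*

*Proof.* Choose $x_1,\dots,x_L$ with empirical distribution converging to $F$. Perturb the coefficients of $s\mapsto w(\theta+sv,x_i,t)$ by at most $1/L$ to make them independent.

Transportation problems with integer marginals have integer solutions. So $\sigma_j^L$ defines a coupling that is $o(1)$-optimal for $w(\theta^j,\cdot)$ given its marginals. The optimal value for a continuous cost on a compact space is continuous in the marginals (Villani, 2009, Theorem 5.20). By regularity, these couplings converge weakly to $\mu_{\theta^j}$. Total variation distance is weakly lower semicontinuous, which gives the claim. □

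**Lemma C.2.** *In such a population, let $B(q)$ be the total number of individual reassignments in the optimal assignment as $s$ runs through $\mathbb R$. Then $\sum_qB(q)\le J2^J(J^2L)^J$, where the sum is over integer capacities with all $q_t\ge1$.*

*Proof.* Distinct assignments have distinct affine welfare functions. So the optimum is unique except at finitely many $s$. Suppose that it changes at $s$ for capacity $q$.

By linear programming duality, there are prices $\psi_t$ such that every optimal assignment gives individual $i$ a treatment in
$$\mathcal D_i=\arg\max_t\,(a_{it}+sb_{it}-\psi_t).$$
Consider the bipartite graph joining each $i$ to the elements of $\mathcal D_i$. We can choose the prices so that this graph is connected. Indeed, every component contains an individual, because $q_t\ge1$. If there are several components, lower all prices in one of them equally until an outside individual becomes indifferent. No edge is lost, and two components merge. Repeat this step, and then normalize $\psi_0=0$.

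The graph contains two different assignments with the same capacities, so it has a cycle. It therefore has at least $L+J$ edges, that is, $\sum_i(|\mathcal D_i|-1)\ge J$.

For each $i$, with $t=\min\mathcal D_i$, and each $t'\in\mathcal D_i\setminus\{t\}$, we have
$$(b_{it}-b_{it'})s-\psi_t+\psi_{t'}=a_{it'}-a_{it}.$$
These are linear equations in the $J$ unknowns $s,\psi_1,\dots,\psi_{J-1}$. Their right sides are linearly independent over the field generated by the $b_{it}$. Since the system is consistent, its left sides are linearly independent as well. Hence there are exactly $J$ equations, and they determine $(s,\psi)$.

There are at most $(J^2L)^J$ choices of $J$ triples $(i,t,t')$. Each choice determines $s$ and all the sets $\mathcal D_i$, and leaves at most $\prod_i|\mathcal D_i|\le2^J$ possibilities for $q$. At each change at most $J$ individuals move. □

Let $q^L(p)$ round down $Lp_1,\dots,Lp_{J-1}$ and give the remainder to treatment 0. Each value of $q^L$ arises from a set of capacities of measure at most $CL^{-(J-1)}$. Consider a chain that is regular at almost every $p$. By Lemmas C.1 and C.2 and Fatou's lemma, the integral of its turnover over $\mathcal P$ is at most $C$, whatever its length.

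Let $Q\supset S$ be a bounded open box. Splitting $Q$ into progressions with step $\delta\mathbf e_i$ gives
$$\int_Qd_{TV}(\mu_\theta,\mu_{\theta+\delta\mathbf e_i})\,d\theta=\int_{Q_\delta}\ \sum_{j\ge0:\ \theta+j\delta\mathbf e_i\in Q}d_{TV}(\mu_{\theta+j\delta\mathbf e_i},\mu_{\theta+(j+1)\delta\mathbf e_i})\,d\theta, \tag{C.1}$$
where $Q_\delta$ is the part of $Q$ within $\delta$ of its lower $i$th face. This set has volume at most $C\delta$.

By Proposition 2.2 and Fubini's theorem, almost every chain in (C.1) is regular at almost every $p$. So the integral of (C.1) over $\mathcal P$ is at most $C\delta$. Finally, every bounded measurable $f$ satisfies
$$\mathcal V(f)\le C\sum_i\liminf_{l\to\infty}\ l\int_Q|f(\theta+\mathbf e_i/l)-f(\theta)|\,d\theta .$$
Apply this to $f_{x,t}$ and use Fatou's lemma in $(x,p)$. □

## Appendix D. Proof of Theorem 4.1

### D.1. Preliminaries

The following is Nivasch's (2008) construction in dual form; compare Kovács and Tóth (2020, Section 2). We include a proof because we need the separation of the crossing times.

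**Lemma D.1.** *For $m\ge1$, put $\rho_m=2^{-11m^2}$. There are an even number $N_m\le5\cdot2^{m^2}$ of lines $\ell(u)=\alpha+bu$, with $|\alpha|\le1$ and $0\le b\le1$, and at least $2^mN_m/5$ times $\tau\in(-1,1)$, more than $2\rho_m$ apart, with the following property. The upper half of the lines is one fixed set on $[\tau-\rho_m,\tau)$ and a different fixed set on $(\tau,\tau+\rho_m]$. On these intervals, the gap between the upper and lower halves is $2^{-m}|u-\tau|$.*

*Proof.* Let $a=2^m$. At first, treat $\varepsilon$ as a positive infinitesimal, so that the sign of a polynomial in $\varepsilon$ is that of its lowest nonzero coefficient. Lines are either *plain* or *bold*. Certain pairs of a plain and a bold line are *edges*, and the crossing point of an edge is its *vertex*.

Stage 0 has one edge, formed by the plain line $0$ and the bold line $u$. At stage $i=1,\dots,m$, proceed as follows.

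- Replace each plain line $P$ by the $a$ plain lines $P+j\varepsilon^i$, where $j\in\mathcal J_P=\{1-a,3-a,\dots,a-1\}$.
- Replace each bold line $B$ by the $a+1$ plain lines $B+j\varepsilon^i$, where $j\in\mathcal J_B=\{-a,2-a,\dots,a\}$.
- For each old edge $\{P,B\}$, add the bold line $R=(P+B)/2$. Its $2a+1$ pairs with the copies of $P$ and $B$ are the new edges, called the children of $\{P,B\}$.

At stage $i$, slopes lie in $2^{-i}\mathbb Z\cap[0,1]$ and differ by $2^{-i}$ within an edge. Intercepts are polynomials in $\varepsilon$ of degree at most $i$, with no constant term and with coefficients in $2^{-i}\mathbb Z\cap[-a,a]$. The coordinates of the vertices also have degree at most $i$.

The *sign* of a line at a point is $+1$, $0$ or $-1$ according as it passes above, through or below the point. We claim that at the vertex of every edge:

(a) the other lines have nonzero signs that sum to zero;

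(b) the signs of the other bold lines sum to zero;

(c) for each other edge, all strict convex combinations of its two lines, with real weights, have a common nonzero sign, and these signs sum to zero over the other edges.

The claims are vacuous at stage 0. Consider a child of $\{P,B\}$ at stage $i$. Its vertex lies on $R$, at the time when $(B-P)/2=h\varepsilon^i$ for some integer $|h|\le a$. Exactly one copy of $P$ or $B$ passes through it. The signs of all these copies sum to
$$\sum_{j\in\mathcal J_P}\operatorname{sgn}(j-h)+\sum_{j\in\mathcal J_B}\operatorname{sgn}(j+h)=-h+h=0. \tag{D.1}$$
The new vertex is within $O(\varepsilon^i)$ of the old one. Perturbations of this order preserve all nonzero signs from stage $i-1$.

The signs of the copies of the other old lines therefore sum to zero, by the old (a) and (b). The signs of the other new bold lines sum to zero by the old (c). Together with (D.1), this proves (a) and (b). For (c), the $2a+1$ children of any other old edge inherit its sign. A sibling edge $\{R,\ell\}$ has the sign of $\ell$, and these signs sum to zero by (D.1). The induction is complete.

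Stage $i$ has $(2a+1)^i$ edges and at most that many bold lines. Its number of lines satisfies $N^{(i)}\le aN^{(i-1)}+2(2a+1)^{i-1}$. Hence
$$N_m:=N^{(m)}\le a^m\big[2+2(1+1/(2a))^m\big]\le5a^m.$$
There are at least $2^ma^m\ge2^mN_m/5$ edges, and $N_m$ is even by (a).

Now set $\varepsilon=2^{-3m-4}$. A vertex time $\tau$ is a polynomial without constant term, with integer coefficients bounded by $2^{2m+1}$. So $|\tau|<1$, and likewise $|\alpha|\le1$. The height of any other line above that vertex is a nonzero polynomial of degree at most $m$, with coefficients in $2^{-m}\mathbb Z$ bounded by $2^{2m+2}$. It therefore keeps its formal sign and has absolute value at least $2^{-m-1}\varepsilon^m\ge4\rho_m$.

All slopes lie in $[0,1]$. Thus, for $|u-\tau|\le3\rho_m$, the two lines of the edge are the two middle lines and meet no other line. The remaining assertions follow. □

### D.2. Proof

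We first construct a distribution of types $y\in\mathbb R^2$, ranked at time $s$ by the score $y_1+sy_2$. It consists of a background and a small cluster for each index $i=(p,m)\in E\times\mathbb N$.

*Masses.* Give cluster $i$ the mass $\lambda_i=\kappa_p2^{-m/2}$, where the $\kappa_p>0$ satisfy
$$\sum_{i=(p,m)}\frac{\lambda_i}{\min\{p,1-p\}}\le\frac12 .$$
The total mass $\lambda$ of the clusters is at most $1/4$. Order the indices lexicographically, and put $S_i=\lambda_i/2+\sum_{j<i}\lambda_j$. The intervals $(S_i-\lambda_i/2,S_i+\lambda_i/2)$ are disjoint. For $i=(p,m)$, we have $S_i\le p/2$ and $\lambda-S_i\le(1-p)/2$. Hence $0<p-S_i<1-\lambda$.

*Background.* Spread mass $1-\lambda$ uniformly over $[0,1]\times[-1,0]$. Let $G_i(s,z)$ be the background mass whose score at time $s$ exceeds $s-S_i+z$. This function is 2-Lipschitz in $s$ and 1-Lipschitz in $z$. Since $G_i(0,0)=1-\lambda$ and $G_i(5/4,0)=0$, there is $s_i\in(0,5/4)$ with $G_i(s_i,0)=p-S_i$.

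*Clusters.* Put
$$r_i=\frac{\lambda_i}{100N_m},\qquad\delta_{p,m}=\frac{\kappa_p2^{-13m^2}}{500}\le r_i\rho_m .$$
For each line $\ell$ of Lemma D.1, take the type whose score is
$$s-S_i+r_i^2\,\ell\big((s-s_i)/r_i\big).$$
Spread mass $\lambda_i/N_m$ uniformly over a disc centered at this type. Choose the disc so small that, for $s\in[-1,2]$, its scores differ from that of its center by less than $r_i2^{-m}\delta_{p,m+1}/6$.

The resulting distribution has a density and bounded support. For $s\in[-1,2]$, all scores in cluster $i$ are within $4r_i<\lambda_i/2$ of $s-S_i$. So cluster $j$ lies above cluster $i$ if $j<i$, and below it if $j>i$.

*Turnover.* Fix $p\in E$, and let $\mu^s$ treat the share $p$ with the highest scores at time $s$. For small $\delta$, choose $m$ with $\delta_{p,m+1}\le\delta\le\delta_{p,m}$, and let $i=(p,m)$. Take a time $\tau$ from Lemma D.1, and put $s^*=s_i+r_i\tau$.

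Suppose $\delta/3\le|s-s^*|\le2\delta/3$. The gap between the upper and lower halves of the centers in cluster $i$ is then at least $r_i2^{-m}\delta/3$. So some cutoff $s-S_i+z$, with $|z|\le4r_i$, separates the corresponding discs. The mass above this cutoff is $S_i+G_i(s,z)$. As $|s-s_i|\le2r_i$, this mass is within $8r_i$ of $p$. Hence the set above the cutoff differs from the set treated by $\mu^s$ in mass at most $8r_i$.

The upper halves on the two sides of $s^*$ differ in at least two discs, of total mass $200r_i$. Therefore
$$d_{TV}(\mu^s,\mu^{s+\delta})\ge184r_i\ge\lambda_i/N_m\qquad\text{for }s\in[s^*-2\delta/3,\ s^*-\delta/3].$$
These intervals are disjoint for distinct $\tau$. It follows that
$$\int_{-1}^2d_{TV}(\mu^s,\mu^{s+\delta})\,ds\ge\frac{2^mN_m}5\cdot\frac\delta3\cdot\frac{\lambda_i}{N_m}=\frac{\kappa_p2^{m/2}\delta}{15}. \tag{D.2}$$

*Embedding.* Choose a point of $U$ at which $\beta_1=\beta^*\ne0$, and a small vector $\beta^{**}$ linearly independent of $\beta^*$. Consider parameters with $\beta_1=r(\beta^*+s\beta^{**})$, where $|s|\le3$, $r$ is near 1, and the nuisance parameters are near their chosen values. These parameters lie in a compact subset of $U$. The change of coordinates has Jacobian bounded away from zero and infinity.

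Define $x$ by $(x^\top\beta^*,x^\top\beta^{**})=c_0y$, with $c_0>0$ small enough that $x\in\mathcal X$. Let $F$ be the law of $x$. At the parameters just described, the oracle is $\mu^s$.

Take $\delta=n^{-1/2}$, apply (B.1) to the pairs $(s,s+\delta)$, and integrate. By (D.2), $\sqrt nM_n^*\ge c\kappa_p2^{m/2}$. The inequality $\delta_{p,m+1}\le n^{-1/2}$ gives $m\ge\sqrt{(\log_2n)/26}-2$ for large $n$. Since $\sqrt{(\log2)/104}>1/13$, the theorem follows. □

## Appendix E. Proofs of Theorems 4.2 and 4.3

### E.1. Preliminaries

We use the following extension of Dey's (1998) bound to several levels (Andrzejak et al., 1998). For $L$ lines in general position, let $h_q$ be the number of changes of the set of the $q$ highest lines. Then the sum of $h_q$ over any $g$ consecutive values of $q$ is at most $CL^{4/3}g^{2/3}$.

**Lemma E.1.** *Let $J=2$. For any integer $N\ge K^2$, a regular chain with $K$ steps has turnover at most $C\min\{K^{1/4},H(2N)/N\}$.*

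*Proof.* Use the populations of Lemma C.1, with $L$ large. Their welfare contrasts are $L$ lines in general position. Let $T_j(q)$ be the set of the $q$ highest lines at $s_j$. It suffices to bound
$$X(q)=\frac1L\sum_j|T_{j-1}(q)\,\triangle\,T_j(q)|.$$
The sets $T_j(q)$ are nested in $q$, so
$$X(q)\le X(q')+2K|q-q'|/L\le2h_{q'}/L+2K|q-q'|/L.$$
Average over a block of $g=\lceil LK^{-3/4}/2\rceil$ consecutive values $q'$ containing $q$. This gives $X(q)\le C(L/g)^{1/3}+2Kg/L\le CK^{1/4}$.

For the other bound, draw a uniformly random set $\mathcal S$ of $N$ of the lines. Then
$$X(q)=\frac1N\,\mathbb E\sum_j|(T_{j-1}(q)\,\triangle\,T_j(q))\cap\mathcal S|.$$
The set $T_j(q)\cap\mathcal S$ consists of the highest lines of $\mathcal S$ at $s_j$. Its size has mean $Nq/L$ and variance at most $N/4$. Let $q'$ be the integer nearest to $Nq/L$. Then $T_j(q)\cap\mathcal S$ differs from the top $q'$ lines of $\mathcal S$ in at most $\sqrt N$ elements in expectation.

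The set of the top $q'$ lines of $\mathcal S$ changes at most $H(2N)$ times on $[s_0,s_K]$. To see this, add $N-q'$ lines far above and $q'$ lines far below. Hence $X(q)\le2H(2N)/N+2K/\sqrt N$. This is at most $4H(2N)/N$, since $H(2N)\ge N$. □

### E.2. Proof of Theorem 4.2

For $\gamma\ne0$, the set $\{\theta\in S:|\gamma^\top\theta|\le\delta|\gamma|\}$ has volume at most $C\delta$. Let $g_\delta(\theta)$ be the $J$th root of the right side of Lemma A.2 (iii). By Fubini's theorem and Jensen's inequality, $\int g_\delta\,\pi\,d\theta\le C\delta^{1/J}$. Now (A.3) proves (i).

For (ii), put $\omega_n=\min\{n^{1/8},H(2n)/n\}$. A chain in (C.1) with step at least $n^{-1/2}$ has at most $C\sqrt n$ steps. Cut it into a bounded number of chains with at most $\sqrt n$ steps each, and apply Lemma E.1 with $N=n$. Almost every chain is regular, so $\int O_\delta\,\pi\,d\theta\le C\delta\omega_n$ for $\delta\ge n^{-1/2}$. Lemma A.2 (i) and (A.3) complete the proof. □

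### E.3. Proof of Theorem 4.3

In model (4.1), the coefficient $\beta_1=(1,b(\theta))$ moves monotonically along a line. Optimal couplings are unchanged when $\beta_1$ is multiplied by a positive number. So Proposition 2.2 gives uniqueness at almost every point of that line and, since $b'>0$, at almost every $\theta$.

Lemma A.2 (i) remains valid with $V_\delta=\{\pm2\delta\}$. Indeed, the gain of an exchange is $\gamma_1+\gamma_2b(\cdot)$ with $\gamma\ne0$. It is nonpositive at $\theta$ and nonnegative at $\theta'$, which forces $\gamma_2\ne0$. The gain is thus strictly monotone, and it is positive at $\theta+2\delta$ or at $\theta-2\delta$. This is all that the proof of (i) requires. Progressions in $\theta$ map to chains in $\beta_1$. The proof of Theorem 4.2 (ii) therefore gives the upper bound, uniformly in $b$.

For the lower bound, let $N=N_n$ and take $N$ lines attaining $H(N)$. Let $F$ be uniform on their coefficient vectors, rescaled to lie in $\mathcal X$, and let $p=1/2$. Note that $H(N)\le N^2/2\le2\sqrt n$.

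Fix a compact interval in $U$, of length $L_0$, and put $\delta=L_0/(4\sqrt n)$. Choose $b$ so that the $H(N)$ changes occur at parameters spaced $\delta$ apart and centered in this interval. If $\theta$ lies less than $\delta$ to the left of a change, exactly one change occurs between $\theta$ and $\theta+\delta$. Then $d_{TV}(\mu_\theta,\mu_{\theta+\delta})=2/N$. Integrating (B.1) gives $M_n^*\ge c\delta H(N)/N$.

The final equivalence follows because $H(N)\ge N/2$ and $N_n$ takes every even value. □
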